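# Comparing Clusterings – The Axioms on a Finite Data Set

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much the axioms of the variation of information determine when they are imposed on a single data set. Meilă showed that alignment with the lattice of partitions, convex additivity and a monotone scale characterize this distance up to a constant factor, provided they hold on data sets of every size. We impose the axioms only on the subsets of one set of $N$ points, drop monotonicity, and obtain the same conclusion with a uniform error $O(\log^7 N/N)$. This rate is optimal up to the power of the logarithm. Then we show that for $n$-invariant metrics convex additivity can be omitted: alignment and the logarithmic scale force the variation of information exactly on up to $\sqrt N$ points, and this threshold is asymptotically sharp. We close with a finite form of the impossibility result.

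## 1. Introduction

This paper studies distances between clusterings through their behavior on the lattice of partitions. Its starting point is the characterization of the variation of information $d_{VI}$ in (Meilă, 2005). By Theorem 1 of that paper, $d_{VI}$ is the only symmetric distance that is aligned with the lattice, is convexly additive, and puts a clustering with $K$ equal clusters at distance $\log K$ from the trivial one. Theorem 6 there is stronger: $\log K$ may be replaced by an unspecified non-decreasing function $h(K)$, and the distance must still be a multiple of $d_{VI}$. In particular, no nonzero distance of this kind is bounded.

The stronger theorem relies on arbitrarily large data sets. To find $h(m)$, its proof compares $m^q$ with powers of 2 and lets $q$ tend to infinity. With only $N$ points available, this leaves an uncertainty of order $\log m/\log N$, which does not tend to zero for clusters of size $N^{0.01}$ or more. Yet a user compares clusterings of one data set, and may well choose a criterion that depends on its size.

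We prove that one data set is enough. On $N$ points the axioms determine the distance, up to its unit, to within $N^{-1+o(1)}$, even without monotonicity. The exponent $-1$ cannot be improved. The earlier theorems follow by letting $N$ grow. We then turn to metrics, where we remove convex additivity, and finally the scale axiom as well.

Several earlier results are close to ours. The arithmetic fact behind Meilă's theorem is a case of the theorem of (Erdős, 1946) that a monotone additive function is a multiple of the logarithm. Its quantitative relatives in (Elliott, 1985; Mangerel, 2022) control an additive function on average or at almost all integers. We need a bound at every integer below $N$, from hypotheses that stop at $N$. When all sizes are available, the removal of monotonicity is essentially known: non-negative solutions of the fundamental equation of information, suitably normalized, agree with Shannon's at rational points (Daróczy & Kátai, 1970; see also Gselmann & Maksa, 2013). Axioms similar to Meilă's, together with continuity, characterize information loss in (Baez et al., 2011).

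For metrics, the closest result is the characterization of the combinations of Shannon and Hartley entropy by additivity and subadditivity (Aczél et al., 1974), of which (Li et al., 2026) give a recent variant. None of these entropy characterizations restricts the size of the underlying set. To our knowledge, the finite rate and the finite threshold obtained here are new.

## 2. Distances on the lattice of partitions and their axioms

This section fixes the notation and lists the axioms. All of them except A5.W come from (Meilă, 2005).

Let $D$ be a data set with $N\ge4$ points. A clustering $\mathcal C=\{C_1,\dots,C_K\}$ of a nonempty subset $S\subseteq D$ is a partition of $S$. We write $n=|S|$, $n_k=|C_k|$ and, for a second clustering $\mathcal C'$ of $S$, $n_{kk'}=|C_k\cap C'_{k'}|$. The clustering with one cluster is $\hat1$ and the clustering into singletons is $\hat0$. A *uniform* clustering $\mathcal C^U_K$ has $K$ clusters of equal size. The *join* $\mathcal C\times\mathcal C'$ consists of the nonempty sets $C_k\cap C'_{k'}$.

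A *distance on $D$* assigns a number $d(\mathcal C,\mathcal C')\ge0$ to each pair of clusterings of the same subset of $D$, with $d(\mathcal C,\mathcal C)=0$. Subsets are included because convex additivity refers to them. Nothing is assumed about any other data set.

With $H(\mathcal C)=-\sum_k\frac{n_k}n\log\frac{n_k}n$, the variation of information (Meilă, 2003) is
$$d_{VI}(\mathcal C,\mathcal C')=2H(\mathcal C\times\mathcal C')-H(\mathcal C)-H(\mathcal C').$$
Throughout, $\log$ is to base 2, $\ln$ is the natural logarithm, and the constants in $O(\cdot)$ are absolute.

**A1 Symmetry.** $d(\mathcal C,\mathcal C')=d(\mathcal C',\mathcal C)$.

**A2 Additivity w.r.t. refinement.** $d(\hat0,\mathcal C)+d(\mathcal C,\hat1)=d(\hat0,\hat1)$.

**A3 Additivity w.r.t. the join.** $d(\mathcal C,\mathcal C')=d(\mathcal C,\mathcal C\times\mathcal C')+d(\mathcal C',\mathcal C\times\mathcal C')$.

**A4 Convex additivity.** If $\mathcal C'$ refines $\mathcal C$ and induces the clustering $\mathcal C'_k$ on $C_k$, then
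$$d(\mathcal C,\mathcal C')=\sum_k\frac{n_k}n\,d(\{C_k\},\mathcal C'_k).$$

The scale axiom has three forms, listed from strongest to weakest.

**A5.** $d(\hat1,\mathcal C_K^U)=\log K$.

**A5.H.** $d(\hat1,\mathcal C_K^U)=h(K)$ for some non-decreasing function $h$.

**A5.W.** $d(\hat1,\mathcal C_K^U)=h(K)$ for some function $h$.

Section 4 uses two more properties. The full form of A2, called **AR**, says that $d(\mathcal C,\mathcal C'')=d(\mathcal C,\mathcal C')+d(\mathcal C',\mathcal C'')$ whenever $\mathcal C''$ refines $\mathcal C'$ and $\mathcal C'$ refines $\mathcal C$. A distance is *$n$-invariant* if it is a function of the table $(n_{kk'}/n)$, up to the order of rows and columns.

## 3. The variation of information on one data set

Call a pair of clusterings *exceptional* if $N$ is prime and one of the two is $\{D\}$. Our main result is the following.

**Theorem 1** *There is an absolute constant $\kappa$ with the following property. Let $d$ be a distance on a set of $N\ge4$ points that satisfies A1–A4 and A5.W, and put $c=h(2)$. Then for every non-exceptional pair*
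$$|d(\mathcal C,\mathcal C')-c\,d_{VI}(\mathcal C,\mathcal C')|\le\kappa\,c\,\frac{\log^7N}{N}.$$
*Under A5.H, the factor $\log^7N$ can be replaced by $\log^6N$.*

All proofs are collected after the conclusion. The bound is uniform in the number and sizes of the clusters, and it covers the clusterings of $D$ itself.

Suppose that the axioms hold on all finite data sets. Every data set lies in arbitrarily large ones, so Theorem 1 gives $d=c\,d_{VI}$ exactly. It therefore contains Theorems 1 and 6 of (Meilă, 2005).

On a finite set an error term is unavoidable, and so is the exception.

**Theorem 2** *For every $N\ge4$ there is a distance on $D$ satisfying A1–A4 and A5.W, with $h(2)=1$, such that for every real $c'$ some non-exceptional pair has*
$$|d(\mathcal C,\mathcal C')-c'\,d_{VI}(\mathcal C,\mathcal C')|\ge\frac{\log N}{3N}.$$
*Under A5.H the same holds with lower bound $1/(3N)$. If $N$ is prime, then A1–A4, A5.H and $h(2)=1$ allow $d(\{D\},\hat0)$ to be arbitrarily large.*

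The proof of Theorem 1 reduces to a finite version of Erdős's theorem, Lemma 8 below. The difficulty is that multiplying numbers soon takes us past $N$. We instead move one integer to another by a sequence of dilations with small numerators and denominators, rounding before each step and staying below $N$. The key fact is that every ratio in a fixed interval can be realized to precision $O(1/N)$ with a total rounding error that is only a power of $\log N$.

## 4. Metrics without convex additivity

Call $d$ an *aligned pseudometric* if it satisfies A1, AR, A3 and the triangle inequality. Both $d_{VI}$ and the Mirkin metric are examples. Such distances are closely tied to submodular functions (Monjardet, 1981; Iyer et al., 2020). For them, the weights $n_k/n$ in A4 need not be postulated.

**Theorem 3** *Let $d$ be an $n$-invariant aligned pseudometric on a set of $N$ points, with $d(\hat1,\mathcal C^U_K)=c\log K$ for a constant $c\ge0$. Then $d=c\,d_{VI}$ on every subset whose size $n$ satisfies $n(n-1)\le N$. In particular, on the class of all finite data sets, $d_{VI}$ is the only $n$-invariant aligned pseudometric satisfying A5.*

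Compared with the original characterization, A4 is absent, while AR, $n$-invariance and the triangle inequality are assumed. The triangle inequality is essential: if $H(\mathcal C)$ is replaced in the definition of $d_{VI}$ by the logarithm of the number of clusters, all the other hypotheses still hold. The restriction on $n$ is also needed.

**Theorem 4** *Let $q<p$ be primes with $p\le N<pq$. There is an $n$-invariant aligned pseudometric on $N$ points that satisfies A5, is positive on distinct clusterings, and differs from $d_{VI}$ on subsets of $p$ points.*

Take for $q$ and $p$ the first two primes above $\sqrt N$. By the prime number theorem $p=(1+o(1))\sqrt N$, so the threshold in Theorem 3 is asymptotically exact.

If the scale axiom is removed too, uniqueness fails, but $d_{VI}$ still governs the behavior of the distance under products. For a clustering $\mathcal C$ of $S$, let $\mathcal C^m$ be the clustering of $S^m$ whose clusters are the Cartesian products of $m$ clusters of $\mathcal C$.

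**Theorem 5** *Let $d$ be an $n$-invariant aligned pseudometric defined on all finite data sets. Then $c=\lim_{K\to\infty}d(\hat1,\mathcal C^U_K)/\log K$ exists and is finite, and for all $\mathcal C,\mathcal C'$*
$$\lim_{m\to\infty}\frac1m\,d(\mathcal C^m,\mathcal C'^m)=c\,d_{VI}(\mathcal C,\mathcal C')\le d(\mathcal C,\mathcal C').$$

Thus $d_{VI}$ is the pointwise smallest $n$-invariant aligned pseudometric whose scale is asymptotic to $\log K$.

## 5. A finite impossibility result

On one data set every distance is bounded, so the impossibility result of (Meilă, 2005) does not apply as stated. For instance, $d_{VI}/\log N$ satisfies A1–A4 and A5.H and takes values in $[0,1]$. Its drawback is that any two clusterings with few clusters are very close. Theorem 1 shows that this drawback cannot be avoided.

**Corollary 6** *Let $d$ be a distance on $N$ points satisfying A1–A4 and A5.W.*

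*(a) If $d\le1$, then every non-exceptional pair of clusterings with at most $K$ clusters each satisfies*
$$d(\mathcal C,\mathcal C')\le\frac{2\log K+\kappa N^{-1}\log^7N}{\lfloor\log N\rfloor}.$$

*(b) If $N$ is composite and sufficiently large, and $d(\{D\},\hat0)=1$, then for all pairs*
$$d(\mathcal C,\mathcal C')=\frac{d_{VI}(\mathcal C,\mathcal C')}{\log N}+O\!\left(\frac{\log^6N}{N}\right).$$

So even when a criterion may be redesigned for each data set, dividing $d_{VI}$ by $\log N$ is essentially the only way to give it diameter 1 and keep the axioms.

## 6. Conclusion

The rigidity of the variation of information is already present on a single data set. Alignment and convex additivity fix the distance to within $N^{-1+o(1)}$ units, with no assumption on the shape of the scale. For $n$-invariant aligned metrics, the logarithmic scale alone fixes it exactly on up to $\sqrt N$ points.

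Theorem 1 is an asymptotic statement, and we have not tried to make $\kappa$ small. The correct power of the logarithm remains open. It lies between 1 and 7 under A5.W, and between 0 and 6 under A5.H.

## Proofs

For $h:\{1,\dots,N\}\to\mathbb R$ put
$$\langle h\rangle_{\mathcal C}=\sum_k\frac{n_k}nh(n_k),\qquad d_h(\mathcal C,\mathcal C')=\langle h\rangle_{\mathcal C}+\langle h\rangle_{\mathcal C'}-2\langle h\rangle_{\mathcal C\times\mathcal C'}.$$
The map $h\mapsto d_h$ is linear, and $d_{\log}=d_{VI}$.

**Lemma 7** *The distances on $D$ satisfying A1–A4 and A5.W are exactly the $d_h$ for which*
$$h(ab)=h(a)+h(b)\qquad(ab\le N),\tag{1}$$
$$(a+b)h(a+b)\ge a\,h(a)+b\,h(b)\qquad(a+b\le N).\tag{2}$$
*Here $h$ is the function in A5.W.*

**Proof** The clustering $\hat0$ is uniform, so A4 gives $d(\mathcal C,\hat0)=\langle h\rangle_{\mathcal C}$. By A1 and A2, $d(\hat1,\mathcal C)=h(n)-\langle h\rangle_{\mathcal C}$. For $a$ clusters of size $b$ this is (1). For two clusters of sizes $a$ and $b$, non-negativity gives (2). Applying A4 again gives $d(\mathcal C,\mathcal C')=\langle h\rangle_{\mathcal C}-\langle h\rangle_{\mathcal C'}$ whenever $\mathcal C'$ refines $\mathcal C$. Now A3 gives $d=d_h$.

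Conversely, $d_h$ satisfies A1–A4 by substitution. Equation (1) gives A5.W. By (2), $\langle h\rangle$ does not increase when a cluster is split, so $d_h\ge0$. ∎

**Proof of Theorem 1** By Lemma 7, $d=d_h$. By (1), $h(1)=0$. Hence by (2), $m\,h(m)$ is non-decreasing and $h\ge0$.

For $a\le N/2$ choose $2^j\in[a,2a)$. Then $a\,h(a)\le2^jjc$, so $h(a)\le2c\log N$. For $m<N$ let $2a$ be the even member of $\{m,m+1\}$. Then
$$h(m)\le\frac{2a}m\,(c+h(a))\le6c\log N=:\Lambda.$$
It follows that for $m<N$
$$h(m+1)\ge h(m)-\frac{h(m)}{m+1}\ge h(m)-\Lambda\log\frac{m+1}m.$$
Thus $g=h+\Lambda\log$ is non-decreasing on $\{1,\dots,N\}$. It satisfies (1), and $g(2)=c+\Lambda$. Under A5.H we take $g=h$ instead.

In both cases $\Delta:=g-g(2)\log=h-c\log$, so $d-c\,d_{VI}=d_\Delta$. Now $|d_\Delta(\mathcal C,\mathcal C')|\le4\max|\Delta(m)|$, the maximum being over the cluster sizes of $\mathcal C$, $\mathcal C'$ and $\mathcal C\times\mathcal C'$. In a non-exceptional pair, the size $N$ occurs only if $N$ is composite. The next lemma completes the proof. ∎

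**Lemma 8** *Let $N\ge4$ and let $g:\{1,\dots,N\}\to\mathbb R$ be non-decreasing, with $g(ab)=g(a)+g(b)$ whenever $ab\le N$. Then*
$$|g(m)-g(2)\log m|=O\!\left(g(2)\,\frac{\log^6N}N\right)$$
*for all $m<N$, and also for $m=N$ if $N$ is composite.*

We need two preparatory lemmas. A *word* $w$ is a finite list of fractions $a_i/b_i$, where $a_i,b_i$ are positive integers with $|a_i-b_i|=1$. Its *value* is $\prod_ia_i/b_i$ and its *cost* is $\sum_i\max(a_i,b_i)$. If the cost is at most $N$, put $g(w)=\sum_i(g(a_i)-g(b_i))$. Inverting every fraction keeps the cost, inverts the value, and changes the sign of $g(w)$.

**Lemma 9** *For all sufficiently large $N$ there is $T$ with $1\le T=O(\log^6N)$ such that, for every $r\in[1,5]$, some word of cost at most $T$ has a value $\rho$ with*
$$\max(1,re^{-1/N})\le\rho\le r.$$

**Proof** Put $\ell=\lceil\log N\rceil$, $L=3\ell^2$, $\tau=1/(18\ell)$ and $B=18\ell^2$.

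*Step 1: a polynomial that is small near 1.* This step is a pigeonhole argument of a classical kind; see (Borwein et al., 1999). Let $\|\cdot\|_4$ be the $L^4$ norm for the uniform probability measure on the unit circle. Over the $2^L$ polynomials $R(z)=\sum_{j=0}^{L-1}\pm z^j$, the mean of $\|R\|_4^4$ is $2L^2-L$. So at least $2^{L-1}$ of them have $\|R\|_4^4\le4L^2$, and we consider only these.

Expand $R(e^{-\tau u})=\sum_{i\ge0}\alpha_iu^i$. Since $L\tau=\ell/6$, we have $|\alpha_i|\le L(\ell/6)^i/i!$. This is at most $Le^{\ell/6}$ for all $i$. As $i!\ge(i/e)^i$, it is at most $L2^{-i}$ for $i\ge\ell$.

For large $\ell$, the vectors $(\alpha_0,\dots,\alpha_{\ell-1})$ therefore lie in a cube of side $2^\ell$. Cut it into $2^{2\ell^2}<2^{L-1}$ cubes of side $2^{-\ell}$. Two distinct polynomials $R_1,R_2$ fall in the same small cube. Write
$$\tfrac12(R_1-R_2)=z^\nu Q(z),$$
where $\nu<L$, $Q(0)=\pm1$, and $Q$ has coefficients in $\{-1,0,1\}$. For $0\le t\le\tau$ and large $\ell$,
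$$|Q(e^{-t})|\le e^{\ell/6}(\ell+2L)2^{-\ell}\le2^{-\ell/2}.\tag{3}$$

Let $P=(1-z)Q$. Comparing $Q$ with a geometric series gives
$$1-2z\le|P(z)|\le1\qquad(0\le z\le1).\tag{4}$$
Write $P^2=\sum_{j=0}^{2L}\beta_jz^j$, with integer coefficients. By Parseval's identity, $\sum\beta_j^2=\|P\|_4^4\le16\|Q\|_4^4\le64L^2$. Hence $\sum|\beta_j|\le8L\sqrt{2L+1}=O(\ell^3)$.

*Step 2: words at every scale.* For $1\le b\le B$, let $w_b$ contain, for each $j$, $|\beta_j|$ copies of $(b+j+1)/(b+j)$, inverted when $\beta_j<0$. Its cost is $O(\ell^5)$. By the formula $\ln\frac{x+1}x=\int_0^\infty e^{-xt}\frac{1-e^{-t}}t\,dt$, the natural logarithm of its value is
$$s_b=\int_0^\infty e^{-bt}\,P(e^{-t})^2\,\frac{1-e^{-t}}t\,dt.$$
The integrand is non-negative, which is the reason for squaring $P$. So the $s_b$ are positive and decreasing, and $s_b^2\le s_{b-1}s_{b+1}$ by the Cauchy–Schwarz inequality. By (4), $s_1\le\ln2<1$ and
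$$s_2\ge\gamma:=\frac19\int_{\ln3}^\infty e^{-2t}\,\frac{1-e^{-t}}t\,dt>0.$$
Therefore $s_{b+1}/s_b\ge s_2/s_1\ge\gamma$ for all $b<B$. Splitting the integral at $\tau$ and using (3) and (4), we also get
$$s_B\le\tau2^{-\ell}+e^{-B\tau}/B\le2^{-\ell}\le1/N.$$

*Step 3: greedy approximation.* Start with $u=\ln r<2$. While $u>1/N$, take the least $b\le B$ with $s_b\le u$ and replace $u$ by $u-s_b$. If $b=1$ then $s_b\ge\gamma\ge\gamma u/2$. Otherwise $s_b\ge\gamma s_{b-1}>\gamma u$. So the process stops after $O(\ell)$ steps, with $0\le u\le1/N$. The concatenation of the chosen words has value $re^{-u}\ge1$ and cost $O(\ell^6)$. ∎

**Lemma 10** *Let $g$ be as in Lemma 8, and let $w$ have cost at most $T$ and value $\rho\in[1/5,5]$. If $x,y$ are positive integers with $5x+26T\le N$ and $\rho x+25T\le y\le N$, then $g(y)-g(x)\ge g(w)$.*

**Proof** First order the fractions so that all partial products $\rho_i$ lie in $[1/5,5]$. As long as fractions on both sides of 1 remain, choose one above 1 if the current product is at most 1, and one below 1 otherwise. Each fraction is in $[1/2,2]$, so the product stays in $[1/2,2]$. After that it moves monotonically to $\rho$.

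Put $x_0=x$ and $x_i=a_i\lceil x_{i-1}/b_i\rceil$. Then $x_i/\rho_i\le x_{i-1}/\rho_{i-1}+5a_i$, so
$$x_i\le\rho_i(x+5T)\le\rho_ix+25T.$$
In particular, $x_i$ and $b_i\lceil x_{i-1}/b_i\rceil$ are at most $5x+26T\le N$. The hypotheses on $g$ apply to these integers and give
$$g(x_i)-g(a_i)+g(b_i)=g\big(b_i\lceil x_{i-1}/b_i\rceil\big)\ge g(x_{i-1}).$$
Sum over $i$, and note that the last $x_i$ is at most $y$. ∎

**Proof of Lemma 8** We have $g(1)=0$, so $g\ge0$. Let $\Delta=g-g(2)\log$. If $N=ab$ with $a,b<N$, then $\Delta(N)=\Delta(a)+\Delta(b)$. It is therefore enough to treat $m<N$.

For such $m$, let $2a$ be the even member of $\{m,m+1\}$. Comparing $a$ with the power of 2 in $[a,2a)$ gives $g(m)\le g(2)+g(a)\le g(2)(1+\log N)$. This proves the lemma for bounded $N$. From now on $N$ is large, $T$ is given by Lemma 9, and $\eta=g(2)T/N$.

Let $X$ be the power of 2 with $N/32<X\le N/16$, and let $M=\max_{m\le X}|\Delta(m)|$. Since $\Delta(2m)=\Delta(m)$ for $2m\le N$, the maximum is attained at some $m\in(X/2,X]$. Fix this $m$, so that $2\le2X/m<4$. Each use of Lemma 10 below has $x\le2X\le N/8$, so its size condition holds.

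Apply Lemma 9 to $r=(2X-25T)/m\in[1,5]$, obtaining a word $w$ of value $\rho$. Put $z=\lceil m/\rho+25T\rceil$. Lemma 10, applied to $w$ and to its inverse, gives
$$g(2X)-g(m)\ge g(w),\qquad g(z)-g(m)\ge-g(w).$$
Next apply Lemma 9 to $r'=2Xe^{1/N}/(m-25T)\in[1,5]$, obtaining a word $w'$ of value $\rho'\ge2X/(m-25T)$. Put $z'=\lfloor(m-25T)/\rho'\rfloor$. In the same way,
$$g(m)-g(z')\ge g(w'),\qquad g(m)-g(2X)\ge-g(w').$$
Adding the inequalities in each pair eliminates the words:
$$g(z')+g(2X)\le2g(m)\le g(z)+g(2X).\tag{5}$$

Both $z$ and $z'$ equal $\frac{m^2}{2X}(1+O(T/N))$, and $X/8<\frac{m^2}{2X}\le X/2$. So both lie in $[1,X]$. As $\Delta(2X)=0$, (5) becomes
$$\Delta(z')-O(\eta)\le2\Delta(m)\le\Delta(z)+O(\eta).$$
Hence $2M\le M+O(\eta)$, that is, $M=O(\eta)$.

Finally let $X<m<N$. Then $2\lceil m/2\rceil\le N$, and monotonicity of $g$ gives
$$\Delta(\lfloor m/2\rfloor)-O(\eta)\le\Delta(m)\le\Delta(\lceil m/2\rceil)+O(\eta).$$
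Since $N<32X$, five applications extend the bound $O(\eta)$ to every $m<N$. ∎

**Proof of Theorem 2** By Bertrand's postulate there is a prime $p$ with $N/2<p<N$, and $p\ge3$. Let $h=\log$, except that $h(p)=\log p-\theta$, where
$$\theta=\log p-\frac{p-1}p\log(p-1)\ge\frac{\log p}p\ge\frac{\log N}N.$$
For A5.H take instead $\theta=\log p-\log(p-1)\ge1/N$, which leaves $h$ non-decreasing.

Equation (1) holds because $2p>N$. Lowering $h(p)$ can violate (2) only when $a+b=p$. In that case convexity gives $a\log a+b\log b\le(p-1)\log(p-1)\le p\,h(p)$, for either choice of $\theta$. By Lemma 7, $d_h$ satisfies the axioms.

For the pair $(\hat1,\hat0)$ on $p-1$ points and on $p$ points, $d_h-c'd_{VI}$ equals $(1-c')\log(p-1)$ and $(1-c')\log p-\theta$ respectively. Since $\log p\le2\log(p-1)$, one of these has absolute value at least $\theta/3$.

If $N$ is prime, start from $h=\log$ and increase $h(N)$ by any amount. This preserves (1), (2) and monotonicity. ∎

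**Proof of Theorem 3** By $n$-invariance, $d$ may be evaluated on any set of at most $N$ points, and $f(\mathcal X):=d(\hat1,\mathcal X)$ depends only on the cluster proportions of $\mathcal X$. Put $f(\mathcal X|\mathcal Z)=f(\mathcal X\times\mathcal Z)-f(\mathcal Z)$. By AR and A3,
$$d(\mathcal X,\mathcal Z)=2f(\mathcal X\times\mathcal Z)-f(\mathcal X)-f(\mathcal Z)=f(\mathcal X|\mathcal Z)+f(\mathcal Z|\mathcal X).\tag{6}$$
Substituting (6) into $d(\mathcal X\times\mathcal Z,\mathcal W)\le d(\mathcal X\times\mathcal Z,\mathcal Z)+d(\mathcal Z,\mathcal W)$ gives
$$f(\mathcal X|\mathcal W)\le f(\mathcal X|\mathcal Z)\qquad\text{whenever }\mathcal W\text{ refines }\mathcal Z.\tag{7}$$

Let $|S|=n$ with $n(n-1)\le N$. Let $\mathcal Z$ be a clustering of $S$ with a cluster $A$ of size $a<n$. Form $\mathcal Z^A$ by breaking $A$ into singletons, and put $\delta=f(\mathcal Z^A)-f(\mathcal Z)$. We claim that
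$$\delta=c\,\frac an\log a.\tag{8}$$

Following an idea of (Aczél et al., 1974), we adjoin an independent coordinate. Let $\Omega=\{(s,i):s\in S,\ 1\le i\le a\}$, which has $na\le N$ points. Lift the clusterings of $S$ to $\Omega$ through the first coordinate; this preserves $f$. Let $\mathcal O$ be the lift of $\hat0$, and let $\mathcal U$ be the clustering by the second coordinate. For $E\subseteq S$, let $\mathcal U_E$ group the points with $s\in E$ according to $i$, and put all remaining points in one cluster.

Every lifted clustering $\mathcal Y$ satisfies $f(\mathcal U|\mathcal Y)=c\log a$, because by (7)
$$c\log(na)-c\log n=f(\mathcal U|\mathcal O)\le f(\mathcal U|\mathcal Y)\le f(\mathcal U)=c\log a.$$
Applying this to $\mathcal Z$ and $\mathcal Z^A$ gives $f(\mathcal Z^A|\mathcal Z\times\mathcal U)=\delta=f(\mathcal Z^A|\mathcal Z)$. The clustering $\mathcal Z\times\mathcal U_{S\setminus A}$ lies between $\mathcal Z$ and $\mathcal Z\times\mathcal U$. So by (7),
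$$f(\mathcal Z^A|\mathcal Z\times\mathcal U_{S\setminus A})=\delta.\tag{9}$$

Next, $f(\mathcal U_E|\mathcal O)$ depends only on $|E|$; call it $\varphi(|E|)$. We have $\varphi(0)=0$ and $\varphi(n)=c\log a$. For $s\notin E$,
$$\varphi(|E|+1)-\varphi(|E|)=f(\mathcal U_{\{s\}}|\mathcal O\times\mathcal U_E),$$
which by (7) does not increase as $E$ grows. Thus $\varphi$ is concave, and
$$f(\mathcal U_E|\mathcal Z)\ge\varphi(|E|)\ge c\,\frac{|E|}n\log a.\tag{10}$$

The clusterings $\mathcal Z\times\mathcal U_A$ and $\mathcal Z^A$ have the same cluster proportions. Hence (10) gives $\delta\ge c\frac an\log a$. The clusterings $\mathcal Z^A\times\mathcal U_{S\setminus A}$ and $\mathcal Z\times\mathcal U$ also have the same proportions. Hence (9) and (10) give
$$c\log a=f(\mathcal Z^A\times\mathcal U_{S\setminus A})-f(\mathcal Z)=f(\mathcal U_{S\setminus A}|\mathcal Z)+\delta\ge c\,\frac{n-a}n\log a+\delta.$$
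This proves (8).

Given a clustering $\mathcal C\ne\hat1$ of $S$, break its clusters into singletons one cluster at a time. By (8), $c\log n-f(\mathcal C)=c\sum_k\frac{n_k}n\log n_k$, so $f(\mathcal C)=cH(\mathcal C)$. This also holds for $\hat1$, and (6) gives $d=c\,d_{VI}$ on $S$. ∎

**Proof of Theorem 4** Let $v(x)$ be the exponent of $q$ in the positive rational $x$. For a clustering of $n\le N$ points put
$$\psi(\mathcal C)=\sum_k\frac{n_k}n\,v\!\left(\frac{n_k}n\right)\quad\text{if }p\mid n,\qquad\psi(\mathcal C)=0\quad\text{otherwise}.$$
If $p\mid n$, then $n=jp$ with $j<q$, so $q\nmid n$. Thus $\psi$ vanishes on uniform clusterings. Suppose that the proportions of a clustering of $jp$ points also occur on $n'$ points, where $p\nmid n'$. In lowest terms, their denominators divide $j$. So their numerators and denominators are less than $q$, and $\psi=0$ for both clusterings. Hence $\psi$ depends only on the proportions.

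Define $d$ by (6) with $f=H+\epsilon\psi$. It is $n$-invariant and satisfies A1, AR, A3 and A5. There are finitely many clusterings, so for small $\epsilon>0$ it is positive on distinct ones. The triangle inequality $d(\mathcal X,\mathcal Z)\le d(\mathcal X,\mathcal Y)+d(\mathcal Y,\mathcal Z)$ reads
$$f(\mathcal X\times\mathcal Y)+f(\mathcal Y\times\mathcal Z)-f(\mathcal Y)-f(\mathcal X\times\mathcal Z)\ge0.\tag{11}$$
For $f=H$ the left side is $I(\mathcal X;\mathcal Z|\mathcal Y)+H(\mathcal Y|\mathcal X\times\mathcal Z)$, a conditional mutual information plus a conditional entropy. When this is positive, (11) persists for small $\epsilon$.

When it is zero, $\mathcal X$ and $\mathcal Z$ are independent given $\mathcal Y$, and $\mathcal X\times\mathcal Z$ refines $\mathcal Y$. Writing $\pi_{\mathcal C}(s)$ for the proportion of the cluster of $\mathcal C$ that contains $s$, we then have, at every point $s$,
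$$\pi_{\mathcal X\times\mathcal Y}(s)\,\pi_{\mathcal Y\times\mathcal Z}(s)=\pi_{\mathcal Y}(s)\,\pi_{\mathcal X\times\mathcal Z}(s).$$
Applying $v$ and averaging over $s$ shows that the left side of (11) vanishes for $\psi$ as well. So (11) holds in all cases.

Finally, the clustering of $p$ points with sizes $q,1,\dots,1$ has $\psi=q/p\ne0$. Its distance from $\hat1$ therefore differs from the variation of information. ∎

**Proof of Theorem 5** Equations (6) and (7) did not use the scale, so they hold here. Also, $f$ does not decrease under refinement, because $d\ge0$. By (7),
$$f(\mathcal X\times\mathcal X'|\mathcal Z\times\mathcal Z')=f(\mathcal X|\mathcal Z\times\mathcal Z')+f(\mathcal X'|\mathcal X\times\mathcal Z\times\mathcal Z')\le f(\mathcal X|\mathcal Z)+f(\mathcal X'|\mathcal Z').\tag{12}$$
The clustering $\mathcal C^{m+m'}$ is the join of the lifts of $\mathcal C^m$ and $\mathcal C^{m'}$. So by (6) and (12), $d(\mathcal C^m,\mathcal C'^m)$ is subadditive in $m$. By Fekete's lemma,
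$$d^*(\mathcal C,\mathcal C')=\lim_m\frac1m\,d(\mathcal C^m,\mathcal C'^m)$$
exists and is at most $d(\mathcal C,\mathcal C')$. Taking powers preserves joins and refinement, so $d^*$ is again an $n$-invariant aligned pseudometric. It remains to find its scale. Write $h(K)=f(\mathcal C_K^U)$.

Any clustering $\mathcal Y$ with two clusters has $f(\mathcal Y)\le2h(2)$. Indeed, by $n$-invariance we may assume that $n$ is even. The smaller cluster is then the intersection of two sets of size $n/2$. So $\mathcal Y$ is refined by the join of two uniform clusterings with two clusters each, and (12) applies with $\mathcal Z=\mathcal Z'=\hat1$.

Let $K\le K'$. Cut $\{1,\dots,KK'\}$ into $K$ equal intervals, giving $\mathcal X$, and into $K'$ equal intervals, giving $\mathcal X'$. Let $\mathcal Y$ group the intervals of $\mathcal X$ by the parity of their position. An interval of $\mathcal X'$ meets at most two intervals of $\mathcal X$, and these are consecutive. So $\mathcal X'\times\mathcal Y$ refines $\mathcal X$, and
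$$h(K)\le h(K')+2h(2).$$

Put $c=d^*(\hat1,\mathcal C^U_2)=\lim_jh(2^j)/j$. Comparing $K$ with the adjacent powers of 2 gives $h(K)/\log K\to c$. Consequently $d^*(\hat1,\mathcal C^U_K)=\lim_mh(K^m)/m=c\log K$. By Theorem 3, $d^*=c\,d_{VI}$. ∎

**Proof of Corollary 6** For (a), equation (1) gives $c\lfloor\log N\rfloor=h(2^{\lfloor\log N\rfloor})\le1$. Moreover $d_{VI}(\mathcal C,\mathcal C')\le H(\mathcal C)+H(\mathcal C')\le2\log K$. Now apply Theorem 1.

For (b), Theorem 1 applied to $(\{D\},\hat0)$ gives $1=c\,(\log N+O(\log^7N/N))$. Hence $c=1/\log N+O(\log^5N/N)$. Substitute this in Theorem 1 and use $d_{VI}\le\log N$. ∎
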